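# A Short Deterministic Proof of Exact Recovery for Outlier Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier Pursuit is a convex program that separates a data matrix into a low rank term and a set of corrupted columns. Zhang, Lin, Zhang, and Chang (2015) showed that, under an incoherence condition and an ambiguity condition, it succeeds with high probability when the rank is $O(n/\log n)$ and a random constant fraction of the $n$ columns is corrupted. Their proof builds a dual certificate from a Neumann series and controls it by concentration inequalities. We prove the theorem from two short inequalities, each of which follows from the optimality of the solution. The error in the column space is at least $3$ times a weighted error in the column support, and at most $2\sqrt2$ times the same quantity. So both errors vanish. The proof constructs no certificate and uses no probability. It shows that the theorem holds for every set of outlier positions and every shape of matrix, with explicit constants.

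## Introduction

Many datasets consist of samples from a low-dimensional subspace mixed with outliers. Principal Component Analysis can be misled by a single large outlier, so a robust substitute is needed. Given a data matrix $M=L_0+S_0\in\mathbb R^{m\times n}$, where $L_0$ has low rank and the nonzero columns of $S_0$ mark the outliers, Outlier Pursuit solves

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_{2,1},\quad\text{s.t. } M=L+S \tag{1}$$

(see Table 1 for notation). This paper gives an elementary proof of the main theorem of Zhang et al. (2015), which says when model (1) finds both the subspace and the outliers exactly.

### Related Work

Model (1) was proposed by McCoy and Tropp (2011) and by Xu, Caramanis, and Sanghavi (2012). The latter proved that it tolerates a fraction of order $1/(\mu r)$ of arbitrary outliers, where $r$ is the rank and $\mu$ is the incoherence parameter. Their proof is deterministic. It builds a dual certificate at the solution of an oracle problem, in which the true column space and column support are imposed as constraints.

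Zhang et al. (2015) introduced the ambiguity condition and reached a constant fraction of outliers at rank $O(n/\log n)$. Their proof adapts the method of Candès et al. (2011) and has five stages:

1. An elimination theorem reduces uniformly random outlier positions to Bernoulli ones.
2. A lemma gives dual conditions for recovery.
3. A concentration theorem bounds the overlap between a row space and the outlier positions.
4. That bound makes a Neumann series converge, and the series defines a certificate.
5. Two norms of the certificate are bounded with high probability.

Zhang, Lin, and Zhang (2016) extended the certificate method to missing data. For fully observed data their bounds are weaker by logarithmic factors. We know of no other proof of the 2015 theorem.

Lerman et al. (2015) analyzed a different convex program, REAPER, by perturbing the primal variable rather than constructing a certificate. Their condition also involves the spectral norm of a matrix of normalized outliers. Our proof shares this primal viewpoint.

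### Our Contributions

- We replace all five stages by two short lemmas. Besides linear algebra, they use only the first-order optimality condition of model (1).
- We remove three hypotheses: the randomness of the outlier positions, the separate bound on their number, and $m=\Theta(n)$.

Lemma 1 is the usual subgradient comparison, made at the reference pair introduced by Zhang et al. (2015). The new step is Lemma 2, which tests optimality along one suitably chosen direction.

**Table 1: Notation.**

| Notation | Meaning |
|---|---|
| $\mathcal U_0$, $r$ | Column space and rank of $L_0$. |
| $P$, $P^\perp$ | Orthogonal projection matrices onto $\mathcal U_0$ and $\mathcal U_0^\perp$. |
| $\mathcal I$, $\mathcal J$ | Indices of the nonzero and of the zero columns of $S_0$. |
| $X_j$ | Column $j$ of $X$. |
| $X_{\mathcal I}$, $X_{\mathcal J}$ | $X$ with the columns outside $\mathcal I$ (or $\mathcal J$) set to zero. |
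| $\langle X,Y\rangle$ | $\operatorname{tr}(X^TY)$. |
| $\lVert X\rVert$, $\lVert X\rVert_*$ | Spectral norm and nuclear norm. |
| $\lVert X\rVert_{2,1}$ | $\sum_j\lVert X_j\rVert_2$, the sum of the Euclidean column norms. |
| $\mathcal B(X)$ | $X$ with each nonzero column scaled to unit length. |

## Problem Setup

The definitions and conditions in this section are those of Zhang et al. (2015).

### Exact Recovery Problem

**Definition 1 (Exact Recovery).** *A solution $(L^*,S^*)$ of model (1) achieves exact recovery if $L^*$ has column space $\mathcal U_0$ and $S^*$ has column support $\mathcal I$.*

The clean samples are required to span the subspace, and the outliers to lie outside it:

$$\operatorname{Range}\big((L_0)_{\mathcal J}\big)=\mathcal U_0,\qquad (S_0)_j\notin\mathcal U_0\ \text{ for all } j\in\mathcal I. \tag{2}$$

To a solution $(L^*,S^*)=(L_0+H,S_0-H)$ we attach the feasible pair

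$$\hat L=L_0+PH_{\mathcal I},\qquad \hat S=S_0-PH_{\mathcal I}. \tag{3}$$

The correction $PH_{\mathcal I}$ changes only the columns in $\mathcal I$, and only by vectors of $\mathcal U_0$. Hence by (2), $\hat L$ has column space $\mathcal U_0$ and $\hat S$ has column support $\mathcal I$. As in the original theorem, the next two conditions are imposed on this pair.

### Incoherence Condition on Low Rank Term

Let $\hat L=\hat U\hat\Sigma\hat V^T$ be a skinny SVD, and let $e_j$ be the $j$th standard basis vector. The $\mu$-incoherence condition is

$$\max_j\|\hat V^Te_j\|_2\le\sqrt{\mu r/n}. \tag{4}$$

### Ambiguity Condition on Column Sparse Term

The ambiguity condition prevents the corruptions from aligning with one another:

$$\|\mathcal B(\hat S)\|\le\sqrt{\log n}/4. \tag{5}$$

## Main Results

**Theorem 1 (Exact Recovery).** *Let $n\ge2$ and assume (2). Let $(L_0+H,S_0-H)$ be any solution of model (1) with $\lambda=1/\sqrt{\log n}$ for which the pair (3) satisfies (4) and (5). If*

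$$\operatorname{rank}(L_0)\le\frac{n}{16\,\mu\log n}, \tag{6}$$

*then this solution equals $(\hat L,\hat S)$ and achieves exact recovery.*

Theorem 1 of Zhang et al. (2015) uses the same $\lambda$ and assumes (2), (4), (5), and $r\le\rho_r\min\{m,n\}/(\mu\log n)$. It further assumes that $m=\Theta(n)$ and that $\mathcal I$ is a uniformly random set of size $s\le\rho_sn$. Its conclusion is exact recovery with probability at least $1-cn^{-10}$, for some constants $\rho_r,\rho_s,c$. Applying our theorem to each realization gives that statement with $\rho_r=1/16$, any $\rho_s$, and failure probability zero.

## Proofs

Write $B=\mathcal B(\hat S)$. Conditions (4)–(6) give

$$\max_j\|\hat V^Te_j\|_2\le\lambda/4,\qquad \lambda\|B\|\le1/4. \tag{7}$$

We measure the error in the column support by $H_{\mathcal J}$ and the error in the column space by

$$Z=P^\perp H=P^\perp L^*.$$

Since $H=PH_{\mathcal I}+Z_{\mathcal I}+H_{\mathcal J}$, we have

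$$L^*=\hat L+Z_{\mathcal I}+H_{\mathcal J},\qquad S^*=\hat S-Z_{\mathcal I}-H_{\mathcal J}. \tag{8}$$

There are two steps, and each bounds one error by the other.

### Bounding the Column Support Error

**Lemma 1.** *Under the assumptions of Theorem 1, $\ 3\lambda\|H_{\mathcal J}\|_{2,1}\le\|Z\|_*$.*

*Proof.* The columns of $\hat U\hat V^T$ have length at most $\lambda/4$. They lie in $\mathcal U_0$, so they are orthogonal to the columns of $Z$. By (8),

$$\|L^*\|_*\ge\langle\hat U\hat V^T,L^*\rangle\ge\|\hat L\|_*-\tfrac{\lambda}{4}\|H_{\mathcal J}\|_{2,1}.$$

The columns of $B$ are unit vectors on $\mathcal I$ and zero on $\mathcal J$. By (8) and (7),

$$\begin{aligned}
\lambda\|S^*\|_{2,1}&\ge\lambda\langle B,\hat S-Z\rangle+\lambda\|H_{\mathcal J}\|_{2,1}\\
&\ge\lambda\|\hat S\|_{2,1}-\tfrac14\|Z\|_*+\lambda\|H_{\mathcal J}\|_{2,1}.
\end{aligned}$$

Add the two inequalities. Since $(L^*,S^*)$ is optimal and $(\hat L,\hat S)$ is feasible, we get $\frac34\lambda\|H_{\mathcal J}\|_{2,1}\le\frac14\|Z\|_*$. $\square$

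### Bounding the Column Space Error

We first recall the optimality condition of model (1), as in McCoy and Tropp (2011, Lemma 3.1). The subdifferential of a sum of finite convex functions is the sum of their subdifferentials (Rockafellar 1970, Theorem 23.8). So there is a subgradient $Q$ of $\|\cdot\|_{2,1}$ at $S^*$ such that $\lambda Q$ is a subgradient of $\|\cdot\|_*$ at $L^*$. With a skinny SVD $L^*=U\Sigma V^T$, the standard formulas for these subgradients (see Watson 1992 for the nuclear norm) give

$$\|Q_j\|_2\le1\quad\text{and}\quad S^*_j=\|S^*_j\|_2\,Q_j\quad\text{for all } j, \tag{9}$$

$$\lambda Q=UV^T+W,\quad\text{where } U^TW=0 \text{ and } WV=0. \tag{10}$$

We will pair $Q$ with a direction $D$ obtained by adding to $Z$ a copy of $Z$ turned into $\mathcal U_0$. Then (10) bounds the pairing from below and (9) bounds it from above.

**Lemma 2.** *Under the assumptions of Theorem 1, $\ \|Z\|_*\le2\sqrt2\,\lambda\|H_{\mathcal J}\|_{2,1}$.*

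*Proof.* Let $A=U\Sigma U^T$. By duality of the nuclear and spectral norms, there is an $m\times m$ matrix $K$ with $\|K\|\le1$ and $\langle PAP^\perp,K\rangle=\|PAP^\perp\|_*$. Set

$$D=(P^\perp+PK)Z=Z+PKZ.$$

The matrices $P^\perp$ and $PK$ are contractions with orthogonal ranges, so $\|P^\perp+PK\|\le\sqrt2$. Since also $PZ=0$, we have

$$\|D\|_*\le\sqrt2\|Z\|_*,\qquad \|D_j\|_2\le\sqrt2\|Z_j\|_2,\qquad \langle Z_j,D_j\rangle=\|Z_j\|_2^2. \tag{11}$$

*Lower bound.* We have $Z^T=V\Sigma U^TP^\perp$, so (10) gives $\lambda QZ^T=U\Sigma U^TP^\perp=AP^\perp$. These two matrices have the same nuclear norm, because $U$ and $V$ have orthonormal columns. As $P^\perp AP^\perp$ is positive semidefinite, its trace equals its nuclear norm. Therefore

$$\begin{aligned}
\lambda\langle Q,D\rangle&=\langle AP^\perp,\,P^\perp+PK\rangle\\
&=\|P^\perp AP^\perp\|_*+\|PAP^\perp\|_*\ \ge\ \|AP^\perp\|_*=\|Z\|_*.
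\end{aligned} \tag{12}$$

*Upper bound.* Put $t_j=\langle Q_j,D_j\rangle$. By (9) and (11), every column satisfies

$$t_j\le\sqrt2\|Z_j\|_2\le\sqrt2\|H_j\|_2. \tag{13}$$

Let $\mathcal I_+=\{j\in\mathcal I:t_j>0\}$. For $j\in\mathcal I_+$ we have $\hat S_j=S^*_j+Z_j$ by (8). So (9), (11), and (13) give

$$\begin{aligned}
\sqrt2\,\langle\hat S_j,D_j\rangle&=\sqrt2\,\|S^*_j\|_2\,t_j+\sqrt2\,\|Z_j\|_2^2\\
&\ge\big(\|S^*_j\|_2+\|Z_j\|_2\big)\,t_j\ \ge\ \|\hat S_j\|_2\,t_j.
\end{aligned}$$

Since $\hat S_j\ne0$, this says $t_j\le\sqrt2\langle B_j,D_j\rangle$. Now sum over the columns, using this bound on $\mathcal I_+$, the bound $t_j\le0$ on $\mathcal I\setminus\mathcal I_+$, and (13) on $\mathcal J$:

$$\begin{aligned}
\lambda\langle Q,D\rangle&\le\sqrt2\,\lambda\langle B_{\mathcal I_+},D\rangle+\sqrt2\,\lambda\|H_{\mathcal J}\|_{2,1}\\
&\le\tfrac12\|Z\|_*+\sqrt2\,\lambda\|H_{\mathcal J}\|_{2,1}.
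\end{aligned} \tag{14}$$

The last step uses $\lambda\|B_{\mathcal I_+}\|\le\lambda\|B\|\le1/4$ and $\|D\|_*\le\sqrt2\|Z\|_*$. Comparing (12) with (14) proves the lemma. $\square$

### Proof of Theorem 1

By Lemmas 1 and 2,

$$3\lambda\|H_{\mathcal J}\|_{2,1}\le\|Z\|_*\le2\sqrt2\,\lambda\|H_{\mathcal J}\|_{2,1}.$$

Since $3>2\sqrt2$, we get $H_{\mathcal J}=0$ and then $Z=0$. By (8), $(L^*,S^*)=(\hat L,\hat S)$, and this pair has column space $\mathcal U_0$ and column support $\mathcal I$. $\square$

**Remark 1.** *The proof uses only (2) and (7). So exact recovery holds for every $\lambda>0$ and every solution satisfying these two conditions.*

**Remark 2.** *In the original proof, the randomness of $\mathcal I$ is used to bound the overlap $\|(\hat U\hat V^T)_{\mathcal I}\|$ away from $1$. This is delicate, because $\hat V$ is computed from the solution and so depends on $\mathcal I$. Here such a bound is a consequence of the theorem. Once $(L^*,S^*)=(\hat L,\hat S)$, equations (9) and (10) give $(\hat U\hat V^T)_{\mathcal I}=\lambda PB$, which has norm at most $1/4$. Xu, Caramanis, and Sanghavi (2012) derived this identity for the solution of their oracle problem. We could not start from it, since $(\hat L,\hat S)$ is not known in advance to solve that problem.*

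## Conclusion

We have derived the exact recovery theorem of Zhang et al. (2015) by using optimality twice, once against the pair $(\hat L,\hat S)$ and once along the direction $Z+PKZ$. The argument shows that the theorem is deterministic. Under its incoherence, ambiguity, and rank conditions, Outlier Pursuit succeeds wherever the outliers are placed.
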